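\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionp}{Assumption 1$'$}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}
\newcommand{\toD}{\overset{D}{\longrightarrow}}

\title{\bfseries Simultaneous Frequency Domain Resampling\\ for Gridded Spatial Data under Four Moments}
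\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hybrid frequency domain bootstrap of Bera, Nordman and Bandyopadhyay approximates the distribution of one spectral average on a planar rectangle, under assumed limit laws. We prove consistency of a hybrid bootstrap simultaneously over infinite classes of spectral averages, in every dimension, and on sampling regions of any shape with negligible boundary. The random field may be nonlinear and needs only four moments and summable physical dependence coefficients. The class of weight functions needs an integrable metric entropy, and convex hulls are allowed, so that whole balls of functions of bounded variation are covered. An explicit condition on long-lag covariances is then necessary and sufficient for consistency. Neither the number of moments nor the entropy exponent can be improved. The statistics must be edge corrected: we show that the centered normal limit assumed in the earlier theorem fails, for some weight, for every nonconstant field, and we find the exact asymptotic error of the earlier method. The main tool is a maximal inequality for quadratic forms in dependent variables with four moments.
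\end{abstract}

\noindent\textbf{Keywords:} Edge Effect, Empirical Spectral Process, Spatial Bootstrap, Subsampling.

\section{Introduction}

Many features of spatial covariance are spectral means, that is, integrals of the spectral density against a weight function $\psi$. They are estimated by weighted averages of the periodogram, whose variances involve fourth order cumulants. The frequency domain wild bootstrap of Ng et al.\ (2021) treats periodogram ordinates as independent and so misses this contribution. Bera, Nordman and Bandyopadhyay (2025), cited below as BNB, restore it by subsampling. Their main result, Theorem~4.1, states that the resulting \emph{hybrid frequency domain bootstrap} (HFDB) is consistent for one fixed $\psi$ on rectangles in $\Z^2$. It supposes summable cumulants, three limit laws (their Assumptions 2--4), and a uniformly consistent spectral density estimator.

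Two problems remain. The first is centering. With $n$ observations in dimension $d\ge2$, the bias of a spectral average is typically of order $n^{-1/2}$ or larger (Guyon, 1982). We show that Assumptions 1--2 of BNB, as stated, hold together only for constant fields, and that the HFDB is inconsistent even for a nonzero autocovariance at lag one. The second problem is that confidence bands and Kolmogorov--Smirnov tests involve infinitely many $\psi$ at once. The HFDB rescales each statistic separately, and this can give the wrong joint law already for two weights.

We solve both problems. Our main result, Theorem~\ref{thm:main}, shows that attaching wild bootstrap weights to subsample periodograms reproduces the law of the entire process of edge corrected spectral averages, in the supremum norm over a class $\Psi$. It holds in any dimension, on regions of general shape, with unknown mean, and for all block sizes allowed by BNB. No limit law is assumed and no spectral density estimator is used. The field needs four moments and summable dependence coefficients, and the $L^2$ covering numbers of the class need to satisfy $\int_0^1\log N(\epsilon)\,d\epsilon<\infty$. Thus $\log N(\epsilon)=O(\epsilon^{-a})$ is allowed for every $a<1$; at $a=1$ the coverage of the bootstrap band can tend to zero. A further condition on long-lag covariances is necessary and sufficient, and it is automatic for weights of bounded variation on regular planar regions. For finitely many weights, the theorem also holds under a recentered form of Assumptions 1--3 of BNB, without their Assumption~4.

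We next relate this to earlier work. Hybrid periodogram bootstraps for time series are due to Meyer et al.\ (2020). They were developed by Yu et al.\ (2023), by Meyer and Paparoditis (2023) for vector series, and by Rademacher et al.\ (2026) for functional series. These results concern a fixed weight or finitely many weights. Our resampling rule is a multiplier form of convolved subsampling (Tewes et al., 2019; Meyer et al., 2020), and is close to the dependent and blockwise wild bootstraps of Shao (2010, 2011). The edge correction is that of Guyon (1982); see Dahlhaus and K\"unsch (1987) for tapering, and Fioravanti and Jentsch (2026) for the effect of estimating the mean. What is new here is the validity theory. The closest spatial result we know is a functional bootstrap theorem for the extremal integrated periodogram, which is built from exceedance indicators and indexed by a frequency (arXiv:2512.06412).

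Even without resampling, published limit theorems for function-indexed spectral averages trade moments against the size of the class. Dahlhaus (1988) allows $\int_0^1\{\log N(\epsilon)\}^2d\epsilon<\infty$ for time series with moments of all orders, with a relaxation for Gaussian series; see also Dahlhaus and Polonik (2009). Mikosch and Norvai\v{s}a (1997) consider linear series with four moments under a stronger entropy condition, and Bardet et al.\ (2008) treat weakly dependent series over Sobolev balls. Fasen-Hartmann and Mayer (2022) survey these results and point out the difficulty of weakening both kinds of assumption together. Lemma~\ref{lem:max} below does this for nonlinear fields, and it applies equally to the statistic and to its bootstrap version.

Section~2 treats the sampling distributions and their bias. Section~3 proves uniform consistency of subsampling covariances. Section~4 gives the bootstrap theorems, and Section~5 shows that the conditions are sharp. Section~6 concludes. The theorems are proved in the Appendix from four lemmas, whose proofs form the Supplementary Material.

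\section{Distributions of Spectral Mean Processes}

\subsection{Random field and sampling regions}

Let $\{Z(s):s\in\Z^d\}$, $d\ge1$, be a real stationary field with unknown mean $\mu$. Put $X_s=Z(s)-\mu$ and $\gamma(h)=\E X_0X_h$. We write $|h|$ for the maximum norm of a lag, $|c|_q$ for the $\ell^q$ norm of an array, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Constants $C$ may depend on $d$ and on the law of the field, but not on $n$.

The field is observed on a set $\D_n\subset\Z^d$ of $n$ sites, where $n\to\infty$ along some sequence. Let $\D_n(h)=\{s\in\D_n:s+h\in\D_n\}$ have $n(h)$ elements. Throughout, we suppose that
\begin{equation}\label{eq:region}
n(h)/n\to1\quad\text{for every }h\in\Z^d .
\end{equation}
This covers rectangles whose sides grow at unrelated rates, discs, and regions with holes.

Dependence is measured as in Wu (2005) and El Machkouri et al.\ (2013). For a function $F$ of i.i.d.\ variables $\{\varepsilon_i:i\in\Z^d\}$, let $F^{(i)}$ be its value after $\varepsilon_i$ is replaced by an independent copy.

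\begin{assumption}\label{a1}
$X_s=g(\varepsilon_{s-u}:u\in\Z^d)$ for a measurable $g$, $\E X_0^4<\infty$, and
\[
\Delta\equiv\sum_{u\in\Z^d}\delta(u)<\infty,\qquad \delta(u)\equiv\|X_u-X_u^{(0)}\|_4 .
\]
\end{assumption}

Examples are linear fields with absolutely summable coefficients and four moments, and their Lipschitz transforms. Bounded finitary codings of i.i.d.\ fields with exponentially decaying coding radius also qualify. These include high noise Markov random fields (H\"aggstr\"om and Steif, 2000).

\subsection{Classes of spectral mean parameters}

Let $\Pi^d=[-\pi,\pi]^d$ and $f(\omega)=(2\pi)^{-d}\sum_h\gamma(h)\cos(h^\top\omega)$. For real $\psi\in L^2(\Pi^d)$, set
\[
\|\psi\|^2=(2\pi)^{-d}\int\psi^2,\qquad \psi_h=(2\pi)^{-d}\int\psi(\omega)\cos(h^\top\omega)\,d\omega,\qquad
M(\psi)=\int\psi f=\sum_h\psi_h\gamma(h).
\]
Then $\psi_h=\psi_{-h}$ and $\sum_h\psi_h^2\le\|\psi\|^2$. The target is the family $\{M(\psi):\psi\in\Psi\}$.

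\begin{assumption}\label{a2}
$\Psi$ lies in the closed absolutely convex hull of a class $\Psi_0\subset L^2(\Pi^d)$ with
\[
\int_0^1\log N(\epsilon)\,d\epsilon<\infty,
\]
where $N(\epsilon)$ is the smallest size of an $\epsilon$-net of $\Psi_0$ in the norm $\|\cdot\|$.
\end{assumption}

Such a $\Psi$ is totally bounded. All processes below take values in the separable Banach space $C(\Psi)$ of uniformly continuous functions on $\Psi$, with norm $\|F\|_\Psi=\sup_{\psi\in\Psi}|F(\psi)|$.

\subsubsection*{Examples of classes}

\noindent\textit{1. Spectral distribution functions.} Indicators of boxes, ellipsoids, annuli or planar sectors form VC classes, so $N(\epsilon)$ is polynomial in $1/\epsilon$ (van der Vaart and Wellner, 1996, Section~2.6). They give the ordinary, radial and directional spectral distribution functions.

\smallskip\noindent\textit{2. Bounded variation.} Consider all $\psi(\omega)=\nu(\{x\in\Pi^d:x\le\omega\})$, where $\nu$ is a signed measure of total variation at most one. Up to scaling, these are the right continuous functions of bounded Hardy--Krause variation (Aistleitner and Dick, 2015). They lie in the hull of the box indicators.

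\smallskip\noindent\textit{3. Model fitting.} A family $\{\psi_\theta\}$ that is H\"older continuous in $L^2$ over a bounded Euclidean parameter set has polynomial covering numbers. Whittle and variogram estimating functions of smooth models are of this type.

\smallskip\noindent\textit{4. Sobolev balls.} For $r>d/2$, the even functions with $\sum_h(1+|h|)^{2r}\psi_h^2\le1$ lie in the hull of the translates of $\sum_h(1+|h|)^{-r}\cos(h^\top\omega)$. These translates form a family as in Example~3.

\subsection{Spectral mean statistics and the edge effect}

First let $\D_n$ be a rectangle with sides $n_1,\dots,n_d$, and let $\J_n$ be its nonzero Fourier frequencies in $(-\pi,\pi]^d$. With $\iota=\sqrt{-1}$ and $\I_n(\omega)=(2\pi)^{-d}n^{-1}|\sum_{s\in\D_n}Z(s)e^{-\iota s^\top\omega}|^2$, BNB work with the Riemann sum and root
\[
\widehat M^R_n(\psi)=(2\pi)^dn^{-1}\sum_{\omega\in\J_n}\psi(\omega)\I_n(\omega),\qquad
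H^R_n(\psi)=n^{1/2}\{\widehat M_n^R(\psi)-M(\psi)\}.
\]
Write $\beta_n(\psi)=\E H_n^R(\psi)$. Part (a) of the next result is Guyon's edge effect.

\begin{prop}\label{prop:bias}
Let $\D_n$ be rectangles and $\sum_h|\gamma(h)|<\infty$.

\noindent(a) For $\psi(\omega)=\cos(h^\top\omega)$,
\[
\beta_n(\psi)=-\{\gamma(h)+o(1)\}\,n^{1/2}\sum_{k=1}^d|h_k|/n_k+O(n^{-1/2}).
\]
(b) Let $d\ge2$, and let the field be fourth order stationary with absolutely summable fourth cumulants and $\gamma(0)>0$. Then for some $\psi(\omega)=\ind(\omega_k\le x)$, the root $H_n^R(\psi)$ does not converge to a centered normal law.
\end{prop}

By (b), no nonconstant field satisfies both Assumptions 1 and 2 of BNB. We therefore correct the statistic. On any region satisfying (\ref{eq:region}), let $\bar Z$ be the sample mean, let $\Lambda_n=\{h:n(h)\ge n/2\}$, and define
\begin{equation}\label{eq:stat}
\begin{gathered}
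\widehat M_n(\psi)=\sum_{h\in\Lambda_n}\frac{\psi_h}{n(h)}\sum_{s\in\D_n(h)}\{Z(s)-\bar Z\}\{Z(s+h)-\bar Z\},\\
H_n(\psi)=n^{1/2}\{\widehat M_n(\psi)-M(\psi)\}.
\end{gathered}
\end{equation}
The omitted lags contribute $\rho_n(\psi)=n^{1/2}\sum_{h\notin\Lambda_n}\psi_h\gamma(h)$.

\begin{assumption}\label{a3}
$\|\rho_n\|_\Psi\to0$.
\end{assumption}

\begin{remark}\label{rem:rho}
For trigonometric polynomials of bounded degree, $\rho_n=0$ eventually. Next call the regions \emph{regular} if only $O(n^{1-1/d})$ sites have a neighbor outside $\D_n$. Then $n-n(h)\le C|h|n^{1-1/d}$, so every $h\notin\Lambda_n$ has $n\le C|h|^d$. This gives two sufficient conditions for Assumption~\ref{a3} on regular regions.

(i) For any $L^2$-bounded $\Psi$, $\sum_h|h|^d\gamma(h)^2<\infty$ suffices, by Cauchy--Schwarz. For $d=2$ this is weaker than the condition $\sum_h|h||\gamma(h)|<\infty$ of BNB.

(ii) In Examples 1--2, integration along one coordinate gives $|\psi_h|\le C/|h|$. Hence $\sum_{h\ne0}|h|^{d/2-1}|\gamma(h)|<\infty$ suffices. For $d\le2$ this already follows from Assumption~\ref{a1}.
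\end{remark}

For cosine polynomials $p,p'$, put
\[
Y_s(p)=\sum_hp_h\{X_sX_{s+h}-\gamma(h)\},\qquad \Sigma(p,p')=\sum_s\Cov\{Y_0(p),Y_s(p')\}.
\]
The Appendix shows that $\Sigma(p,p)\le C\|p\|^2$. So $\Sigma$ extends by continuity to even $L^2$ functions, and to all others through their even parts. Write $\sigma^2(\psi)=\Sigma(\psi,\psi)$. Its Gaussian component is
\[
\sigma_1^2(\psi)=(2\pi)^d\int\psi(\omega)\{\psi(\omega)+\psi(-\omega)\}f^2(\omega)\,d\omega,
\]
and the remainder $\sigma^2-\sigma_1^2$ comes from fourth cumulants.

\begin{thm}\label{thm:clt}
Under Assumptions \ref{a1}--\ref{a2}, $H_n+\rho_n\toD G$ in $C(\Psi)$, where $G$ is centered Gaussian with covariance $\Sigma$. Moreover, $H_n\toD G$ if and only if Assumption~\ref{a3} holds.
\end{thm}

\section{Spatial Subsampling over Classes of Weights}

\subsection{Subsampling covariance estimators}

Let $\B=\prod_{k=1}^d\{1,\dots,b_k\}$ have $b$ sites, and put $\B_\ell=\ell+\B$. The available blocks are indexed by $\cL=\{\ell\in\Z^d:\B_\ell\subset\D_n\}$, which has $L$ elements. We require
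\begin{equation}\label{eq:block}
\min_kb_k\to\infty,\qquad b/L\to0 .
\end{equation}
By (\ref{eq:region}), slowly growing blocks always qualify. On rectangles, (\ref{eq:block}) follows from the condition $1/b_k+b_k/n_k\to0$ of BNB. Define
\[
\I^{(\ell)}(\omega)=\frac{1}{(2\pi)^{d}b}\Big|\sum_{s\in\B_\ell}\{Z(s)-\bar Z\}e^{-\iota s^\top\omega}\Big|^2,\qquad
H^{(\ell)}(\psi)=b^{1/2}\int\psi\,(\I^{(\ell)}-\widetilde\I),
\]
where $\widetilde\I=L^{-1}\sum_{\ell\in\cL}\I^{(\ell)}$. The blocks need no edge correction, since centering removes their common bias. The estimator of $\Sigma$ is
\[
\widehat\Sigma_n(\psi,\phi)=L^{-1}\sum_{\ell\in\cL}H^{(\ell)}(\psi)H^{(\ell)}(\phi),\qquad \widehat\sigma_n^2(\psi)=\widehat\Sigma_n(\psi,\psi).
\]

\subsection{Uniform consistency of subsampling}

BNB also have in mind mixing fields, which need not satisfy Assumption~\ref{a1}. To include them we give an alternative for finite $\Psi$. Let $S_\ell(p)=b^{-1/2}\sum_{s\in\B_\ell}Y_s(p)$.

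\begin{assumptionp}
The field is fourth order stationary, with absolutely summable covariances and fourth cumulants. For each cosine polynomial $p$, $n^{-1/2}\sum_{s\in\D_n}Y_s(p)\toD\mathcal N(0,\sigma^2(p))$. Also, $S_\ell(p)$ and $S_{\ell'}(p)$ converge jointly to two independent variables with this law, along any sequences $\ell,\ell'$ with $\max_k|\ell_k-\ell'_k|/b_k\to\infty$.
\end{assumptionp}

This is what remains of Assumptions 1--3 of BNB when the statistics are centered at their expectations, only cosine polynomials are considered, and the weight $|h|$ on covariances is dropped. The proof of Theorem~\ref{thm:clt} also covers this case.

\begin{thm}\label{thm:var}
Suppose (\ref{eq:block}). Suppose also that either Assumptions \ref{a1}--\ref{a2} hold, or Assumption~1$'$ holds and $\Psi\subset L^2(\Pi^d)$ is finite. Then
\[
\sup_{\psi,\phi\in\Psi}|\widehat\Sigma_n(\psi,\phi)-\Sigma(\psi,\phi)|\toP0 .
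\]
\end{thm}

\section{Simultaneous Hybrid Frequency Domain Bootstrap}

A separate scaling of each bootstrap statistic leaves correlations unchanged. Take an i.i.d.\ field with excess kurtosis $\kappa>-2$, and the weights $1$ and $1+\cos\omega_1$. Their limiting correlation is $\{(2+\kappa)/(3+\kappa)\}^{1/2}$, whereas the HFDB gives $(2/3)^{1/2}$ for every $\kappa$. We therefore combine subsampling and the wild bootstrap linearly, by attaching the random weights to blocks.

Let $\xi_\ell$, $\ell\in\cL$, be i.i.d.\ and independent of the data, with any fixed law of mean zero and variance one. The centered exponential weights of BNB are one choice. The \emph{simultaneous HFDB} version of $H_n$ is
\begin{equation}\label{eq:boot}
H_n^*(\psi)=L^{-1/2}\sum_{\ell\in\cL}\xi_\ell H^{(\ell)}(\psi)=\int\psi\,\I^*,\qquad
\I^*=(b/L)^{1/2}\sum_{\ell\in\cL}\xi_\ell(\I^{(\ell)}-\widetilde\I).
\end{equation}
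A subscript $*$ denotes conditioning on the data. Let $\mathrm{BL}$ be the set of 1-Lipschitz maps $C(\Psi)\to[-1,1]$. For $0<\alpha<1$, let $\widehat q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\|H_n^*\|_\Psi$ under $P_*$.

\begin{thm}\label{thm:main}
Suppose the conditions of Theorem~\ref{thm:var} and Assumption~\ref{a3}.

\medskip\noindent(a) The bootstrap covariance is uniformly consistent:
\[
\sup_{\psi,\phi\in\Psi}|\Cov_*\{H_n^*(\psi),H_n^*(\phi)\}-\Sigma(\psi,\phi)|\toP0 .
\]
(b) The bootstrap is consistent for the law of the whole process:
\[
\sup_{F\in\mathrm{BL}}|\E_*F(H_n^*)-\E F(H_n)|\toP0 .
\]
(c) If $\inf_\Psi\sigma>0$, then
\[
\sup_{\psi\in\Psi}\sup_{x\in\mathbb R}|P_*(H_n^*(\psi)\le x)-P(H_n(\psi)\le x)|\toP0 .
\]
(d) If $\sup_\Psi\sigma>0$, then $\sup_x|P_*(\|H_n^*\|_\Psi\le x)-P(\|H_n\|_\Psi\le x)|\toP0$, and
\[
P\big(|\widehat M_n(\psi)-M(\psi)|\le n^{-1/2}\widehat q_{1-\alpha}\ \text{for all }\psi\in\Psi\big)\to1-\alpha .
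\]
Conversely, under the conditions of Theorem~\ref{thm:var}, (b) implies Assumption~\ref{a3}.
\end{thm}

We can also say exactly when the original HFDB works. On a rectangle, BNB draw standard exponential variables $U^*_\omega$, independent except that $U^*_{-\omega}=U^*_\omega$, and form
\[
\begin{gathered}
Q_n^*=(2\pi)^dn^{-1/2}\sum_{\omega\in\J_n}\psi(\omega)\widehat f_n(\omega)(U^*_\omega-1),\\
H^*_{HFDB,n}=\Big\{\frac{(\Var_*Q_n^*+\widehat\sigma^2_{R,n}-\widehat\sigma^2_{1,n})_+}{\Var_*Q_n^*}\Big\}^{1/2}Q_n^* .
\end{gathered}
\]
Here $\widehat f_n$ estimates $f$, and $\widehat\sigma_{R,n}^2$ is $b$ times the empirical variance of the Riemann sum statistics of the blocks. Further,
\[
\widehat\sigma_{1,n}^2=(2\pi)^{2d}b^{-1}\sum_{\omega\in\J_b}\psi(\omega)\{\psi(\omega)+\psi(-\omega)\}v(\omega),
\]
where $\J_b$ is the nonzero Fourier grid of $\B$ and $v(\omega)$ is the empirical variance of $\{\I^{(\ell)}(\omega)\}_{\ell\in\cL}$.

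\begin{thm}\label{thm:hfdb}
Let $\D_n$ be rectangles. Suppose Assumption~\ref{a1}, (\ref{eq:block}), and $\max_{\J_n}|\widehat f_n-f|\toP0$. Let $\psi$ be bounded and Riemann integrable, with $\sigma_1(\psi)>0$ and $\sigma=\sigma(\psi)>0$. Then, with $\Phi$ the standard normal distribution function,
\[
\sup_x|P_*(H^*_{HFDB,n}\le x)-P(H_n^R(\psi)\le x)|=2\Phi\Big(\frac{|\beta_n(\psi)|}{2\sigma}\Big)-1+o_P(1).
\]
The same formula holds with $H_n$ and $\rho_n$ in place of $H_n^R$ and $\beta_n$.
\end{thm}

For an autocovariance $\gamma(h)\ne0$ with $h\ne0$, the error for $H_n^R$ thus tends to a positive constant on squares, and to one on cubes with $d\ge3$. The error for the corrected root $H_n$ tends to zero on all rectangles.

\begin{remark}
Remark 2 of BNB proposes an optional subsampling bias adjustment, which their simulations use. Its expectation is $\beta_b-(b/n)^{1/2}\beta_n$, where $\beta_b$ is the bias of the root on a block. By Proposition~\ref{prop:bias}(a), this has the right limit for autocovariances in the plane when sample and blocks are both square, as in those simulations. In general it does not. For $h=(1,0)$, square blocks and $n_2=4n_1$, it tends to $-\gamma(h)$, while $\beta_n\to-2\gamma(h)$.
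\end{remark}

\subsection{Implementation of simultaneous bands}

The block periodograms are computed once. Each draw of the multipliers gives one trigonometric polynomial $\I^*$, and hence $H_n^*(\psi)$ for every $\psi$. The block is the only smoothing parameter. To test that $M(\psi)=0$ for all $\psi\in\Psi$, reject when $n^{1/2}\|\widehat M_n\|_\Psi>\widehat q_{1-\alpha}$; Theorem~\ref{thm:main}(d) gives asymptotic level $\alpha$. For example, differences between box indicators and their reflections test for a reflection symmetry of the covariance at all lags at once.

\section{Sharpness of the Conditions}

The converse in Theorem~\ref{thm:main} shows that Assumption~\ref{a3} is needed. The next result concerns moments and entropy.

\begin{prop}\label{prop:sharp}
(a) If the field is i.i.d.\ with $\E X_0^2<\infty$ and $\E X_0^4=\infty$, then $H_n(1)$ is not tight.

\noindent(b) Let the field be i.i.d.\ standard normal, observed on cubes whose sides are powers of two. Use standard normal multipliers and blocks satisfying (\ref{eq:block}) and $b^3/L\to0$. For every $\alpha\in(0,1)$ there is a class $\Psi=\Psi_0$ with $\log N(\epsilon)=O(1/\epsilon)$ and $\rho_n\equiv0$, for which the coverage probability in Theorem~\ref{thm:main}(d) tends to zero.
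\end{prop}

\section{Concluding Remarks}

After an edge correction, frequency domain resampling gives valid simultaneous inference on spatial spectral means, with no more moments than a single sample variance requires. Some questions are left open. The entropy exponent is sharp, but we do not characterize the individual classes for which the bootstrap works. For mixing fields outside Assumption~\ref{a1}, only finite classes are covered. Finally, the results are first order: convergence rates, block selection and finite sample performance are not studied here.

\section*{Appendix}

In the lemmas and in the proofs of Theorems \ref{thm:clt}, \ref{thm:var} and \ref{thm:main}, either Assumptions \ref{a1}--\ref{a2} hold, or Assumption~1$'$ holds and $\Psi=\Psi_0$ is finite. Statements involving blocks also suppose (\ref{eq:block}).

For a lag set $\cH=-\cH$, let $\psi^{\cH}(\omega)=\sum_{h\in\cH}\psi_h\cos(h^\top\omega)$. Write $\psi^{\le m}$ and $\psi^{>m}$ when $\cH$ is $\{|h|\le m\}$ or its complement. The processes $H_n$, $\rho_n$, $H^{(\ell)}$ and $H_n^*$ are continuous linear functionals of $(\psi_h)\in\ell^2$.

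\begin{lemma}\label{lem:mom}
We have $\sum_h|\gamma(h)|<\infty$. For finitely supported arrays $c$ and $A$,
\[
\Big\|\sum_sc_sX_s\Big\|_4\le C|c|_2,\qquad \Var\Big(\sum_{s,t}A_{st}X_sX_t\Big)\le C|A|_2^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:finite}
For a cosine polynomial $p$, the field $Y_s(p)$ has absolutely summable covariances, and $n^{-1/2}\sum_{s\in\D_n}Y_s(p)\toD\mathcal N(0,\sigma^2(p))$. Moreover,
\[
L^{-1}\sum_{\ell\in\cL}S_\ell(p)\toP0,\qquad L^{-1}\sum_{\ell\in\cL}S_\ell(p)^2\toP\sigma^2(p),\qquad L^{-1}\max_{\ell\in\cL}S_\ell(p)^2\toP0 .
\]
\end{lemma}

\begin{lemma}\label{lem:max}
Suppose Assumption~\ref{a1}. Let $w_s\ge0$ be finitely supported and nonrandom. Let $A^1,\dots,A^N$ be nonrandom symmetric arrays with $\sum_t(A^k_{st})^2\le1$ for all $s,k$. Then, for an absolute constant $C$,
\[
\E\max_{k\le N}\Big|\sum_{s,t}A^k_{st}w_sw_t\{X_sX_t-\gamma(s-t)\}\Big|\le C\Delta^2|w|_4^2\log(2N).
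\]
\end{lemma}

\begin{lemma}\label{lem:tail}
There are numbers $\eta_m\to0$, not depending on $n$ or on the multiplier law, such that for every $\cH=-\cH\subset\{|h|>m\}$,
\[
\E\sup_{\psi\in\Psi}|(H_n+\rho_n)(\psi^{\cH})|+\E\sup_{\psi\in\Psi}|H_n^*(\psi^{\cH})|\le\eta_m .
\]
\end{lemma}

We first separate the effect of the sample mean, using only Lemma~\ref{lem:mom}. Define
\[
\begin{aligned}
H_n^0(\psi)&=\sum_{h\in\Lambda_n}\frac{n^{1/2}\psi_h}{n(h)}\sum_{s\in\D_n(h)}\{X_sX_{s+h}-\gamma(h)\},\\
T_\ell(\psi)&=b^{-1/2}\sum_{s,t\in\B_\ell}\psi_{s-t}\{X_sX_t-\gamma(s-t)\}.
\end{aligned}
\]
Both have $L^2$ norm at most $C\|\psi\|$. With $\bar X=\bar Z-\mu$, let $e_h$ be the sum of $\bar X^2-\bar X(X_s+X_{s+h})$ over $s\in\D_n(h)$, multiplied by $n^{1/2}/n(h)$; set $e_h=0$ off $\Lambda_n$. Let $e_{\ell,h}$ be the same sum over $s\in\B_\ell\cap(\B_\ell-h)$, multiplied by $b^{-1/2}$. With bars on $T$ and $e$ denoting averages over $\cL$,
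\begin{equation}\label{eq:dec}
(H_n+\rho_n)(\psi)=H_n^0(\psi)+\sum_h\psi_he_h,\qquad
H^{(\ell)}(\psi)=T_\ell(\psi)-\bar T(\psi)+\sum_h\psi_h(e_{\ell,h}-\bar e_h).
\end{equation}
Lemma~\ref{lem:mom} and H\"older's inequality give $\|e_h\|_2+\|e_{\ell,h}\|_2\le Cn^{-1/2}$. Since $\sum_hn(h)=n^2$, the set $\Lambda_n$ has at most $2n$ elements. A block has at most $2^db$ lags. Hence
\begin{equation}\label{eq:e}
\E\sum_he_h^2\le C,\qquad \E\sum_he_{\ell,h}^2\le Cb/n\to0 .
\end{equation}
For a cosine polynomial $p$, Lemma~\ref{lem:mom} bounds the variance of $H_n^0(p)-n^{-1/2}\sum_{\D_n}Y_s(p)$ by $C\sum_hp_h^2\{n/n(h)-1\}$ for large $n$. It bounds the variance of $T_\ell(p)-S_\ell(p)$ by $C\sum_hp_h^2\sum_k|h_k|/b_k$. Thus
\begin{equation}\label{eq:poly}
\Big\|(H_n+\rho_n)(p)-n^{-1/2}\sum_{s\in\D_n}Y_s(p)\Big\|_2\to0,\qquad \max_\ell\|T_\ell(p)-S_\ell(p)\|_2\to0 .
\end{equation}
In particular, by (\ref{eq:region}) and Lemma~\ref{lem:finite}, $\Sigma(p,p)=\lim\Var H_n^0(p)\le C\|p\|^2$.

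\subsubsection*{Proof of Proposition \ref{prop:bias}}

(a) Orthogonality on the Fourier grid gives $\widehat M_n^R(\psi)=n^{-1}\sum_{s\in\D_n}X_sX_{s\oplus h}-\bar X^2$, where $\oplus$ is addition modulo the sides. Of these products, $n(h)$ have mean $\gamma(h)$. The others involve a lag of norm at least $\min_kn_k-|h|$, so their means are uniformly $o(1)$. Finally, $1-n(h)/n=\{1+o(1)\}\sum_k|h_k|/n_k$ and $\E\bar X^2=O(1/n)$.

(b) After passing to a subsequence and relabeling, $n_1$ is the shortest side, so $n^{1/2}\ge n_1$. Let $\psi^x=\ind(\omega_1\le x)$. The first marginal of $f$ is continuous with positive integral, so it exceeds some $c>0$ on an interval $I$. Between consecutive multiples of $2\pi/n_1$, the statistic $\widehat M_n^R(\psi^x)$ is constant in $x$. On each such cell inside $I$, the derivative of $x\mapsto\beta_n(\psi^x)$ is therefore at most $-cn_1$. So $|\beta_n(\psi^x)|\ge\pi c/2$ on at least half of the cell.

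It follows that $\beta_n(\psi^x)$ does not tend to zero in Lebesgue measure, and hence fails to tend to zero at some fixed $x$. The variance of $H_n^R(\psi^x)$ is bounded, by (\ref{eq:circ}) below and Lemma~\ref{lem:mom}, whose proof under Assumption~1$'$ uses only summability. With bounded variance, convergence to a centered normal law would force the means to be bounded, and then by uniform integrability to tend to zero. \qed

\subsubsection*{Proof of Theorem \ref{thm:clt}}

By (\ref{eq:poly}), Lemma~\ref{lem:finite} and the Cram\'er--Wold device, the values of $H_n+\rho_n$ at the functions $\cos(h^\top\omega)$ converge in finite dimensional distributions to a centered Gaussian family $(G_h)$, with covariances given by $\Sigma$. For fixed $m$, the process $\psi\mapsto(H_n+\rho_n)(\psi^{\le m})$ therefore converges in $C(\Psi)$ to $G^m(\psi)=\sum_{|h|\le m}\psi_hG_h$.

Apply Lemma~\ref{lem:tail} with $\cH=\{m<|h|\le m'\}$. Fatou's lemma gives $\E\|G^{m'}-G^m\|_\Psi\le\eta_m$. So $G^m$ converges in mean to an element $G$ of $C(\Psi)$, with $\E\|G-G^m\|_\Psi\le\eta_m$. This limit is centered Gaussian with covariance $\Sigma$. Using Lemma~\ref{lem:tail} again,
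\[
\limsup_n\sup_{F\in\mathrm{BL}}|\E F(H_n+\rho_n)-\E F(G)|\le2\eta_m\quad\text{for every }m .
\]
This proves the first claim and the sufficiency of Assumption~\ref{a3}.

Conversely, let $H_n\toD G$. The nonrandom sequence $\rho_n$ is then a difference of tight sequences, so it is relatively compact. For any limit point $\rho$, the process $G+\rho$ has the law of $G$. Hence $\rho=0$. \qed

\subsubsection*{Proof of Theorem \ref{thm:var}}

For a cosine polynomial $p$, Lemma~\ref{lem:finite} and (\ref{eq:dec})--(\ref{eq:poly}) give
\begin{equation}\label{eq:lind}
\widehat\sigma_n^2(p)\toP\sigma^2(p),\qquad L^{-1/2}\max_\ell|H^{(\ell)}(p)|\toP0 .
\end{equation}
By polarization, the assertion holds for the bounded finite dimensional class $\{\psi^{\le m}:\psi\in\Psi\}$. In particular, $x_{n,m}\equiv\sup_\Psi\widehat\sigma_n(\psi^{\le m})\le C+o_P(1)$, with $C$ free of $m$.

With normal multipliers, $\widehat\sigma_n(\psi)=(\pi/2)^{1/2}\E_*|H_n^*(\psi)|$. By Lemma~\ref{lem:tail}, $y_{n,m}\equiv\sup_\Psi\widehat\sigma_n(\psi^{>m})$ therefore has mean at most $2\eta_m$. Cauchy--Schwarz gives
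\[
|\widehat\Sigma_n(\psi,\phi)-\widehat\Sigma_n(\psi^{\le m},\phi^{\le m})|\le2x_{n,m}y_{n,m}+y_{n,m}^2 .
\]
The corresponding difference for $\Sigma$ is at most $C\sup_\Psi\|\psi^{>m}\|$, which tends to zero by total boundedness. Let $n\to\infty$ and then $m\to\infty$. \qed

\subsubsection*{Proof of Theorem \ref{thm:main}}

Part (a) is Theorem~\ref{thm:var}, since the bootstrap covariance equals $\widehat\Sigma_n$.

Fix $m$. Every subsequence has a further subsequence along which (\ref{eq:lind}) holds almost surely for all cosine polynomials of degree at most $m$, because they form a finite dimensional space. Along it, $H_n^*(p)$ is a weighted sum of i.i.d.\ variables whose largest weight tends to zero and whose variance tends to $\sigma^2(p)$. By Lindeberg's theorem, the conditional law of $\psi\mapsto H_n^*(\psi^{\le m})$ converges to the law of $G^m$. Consequently
\[
\sup_{F\in\mathrm{BL}}|\E_*F(H_n^*)-\E F(G)|\le\E_*\sup_\Psi|H_n^*(\psi^{>m})|+o_P(1)+\eta_m .
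\]
The first term on the right has mean at most $\eta_m$. As $m$ is arbitrary, the left side tends to zero in probability. This has not used Assumption~\ref{a3}, so Theorem~\ref{thm:clt} yields both (b) and its converse.

For (c), the maps $z\mapsto z(\psi)$ are 1-Lipschitz on $C(\Psi)$, and the densities of $G(\psi)$ are uniformly bounded. Bound the indicator of a half-line above and below by piecewise linear functions. It follows that both distribution functions converge to $\Phi(x/\sigma(\psi))$, uniformly in $(\psi,x)$.

For (d), the norm of a nonzero centered Gaussian element of a separable Banach space has a continuous distribution function (Lifshits, 1995, Section~11). Call it $F_G$. By continuous mapping and P\'olya's theorem, both distribution functions in (d) converge uniformly to $F_G$, the bootstrap one in probability. Hence $F_G(\widehat q_{1-\alpha})\toP1-\alpha$, while $F_G(\|H_n\|_\Psi)$ is asymptotically uniform. This gives the coverage statement. \qed

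\subsubsection*{Proof of Theorem \ref{thm:hfdb}}

\emph{Step 1: Riemann sums.} On a box $\cC$ with $\nu$ sites, the Riemann sum statistic is $\nu^{-1}\sum_{s,t\in\cC}A_{st}(\psi)X_sX_t$, where
\begin{equation}\label{eq:circ}
A_{st}(\psi)=\nu^{-1}\sum_{\omega}\psi(\omega)\cos\{(s-t)^\top\omega\},\qquad |A(\psi)|_2^2\le\sum_\omega\psi(\omega)^2 .
\end{equation}
The sums run over the nonzero Fourier frequencies of $\cC$, and the bound follows from Parseval's identity. We claim that, as all sides grow,
\[
\nu^{-1}\sum_{s,t\in\cC}\{A_{st}(\psi)-\psi_{s-t}\}^2\to0 .
\]
For a trigonometric polynomial $p$, $A_{st}(p)=\sum_{h\equiv s-t}p_h-p(0)/\nu$, with congruence modulo the sides. Only $o(\nu)$ entries contain a wrapped term, so the claim holds. For general $\psi$, put $\phi=\psi-p$. Then $\nu^{-1}\sum_{s,t}\phi_{s-t}^2\le\|\phi\|^2$, and $\limsup\nu^{-1}|A(\phi)|_2^2\le\|\phi\|^2$ by Riemann integrability. Since $\|\phi\|$ can be made arbitrarily small, the claim follows.

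Also $\sum_{h\in\Lambda_n}\psi_h^2\{n/n(h)-1\}^2+\sum_{h\notin\Lambda_n}\psi_h^2\to0$. Lemma~\ref{lem:mom} now shows that $H_n^R(\psi)-\beta_n(\psi)-H_n^0(\psi)\to0$ in $L^2$. Moreover $\sum_h\psi_he_h\to0$ in $L^2$, by (\ref{eq:e}) and $\|e_h\|_2\to0$. So Theorem~\ref{thm:clt} gives $H_n^R(\psi)-\beta_n(\psi)\toD\mathcal N(0,\sigma^2)$. Likewise, the centered and scaled Riemann sum on $\B_\ell$ differs from $T_\ell(\psi)$ by $o(1)$ in $L^2$, uniformly in $\ell$. By (\ref{eq:dec}), (\ref{eq:e}) and Theorem~\ref{thm:var}, $\widehat\sigma_{R,n}^2\toP\sigma^2$.

\emph{Step 2: $\widehat\sigma^2_{1,n}\toP\sigma_1^2$.} For $\omega\in\J_b$ we have $\I^{(\ell)}(\omega)=|\chi_\ell|^2$, where $\chi_\ell=\{(2\pi)^db\}^{-1/2}\sum_{\B_\ell}X_se^{-\iota s^\top\omega}$. Thus $\E v(\omega)\le C$. At most $2^d$ frequencies have $2\omega\equiv0$ modulo $2\pi$. It suffices to show that $\E|v(\omega)-f^2(\omega)|\to0$ uniformly over the others.

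Replace $X$ by the bounded, finitely dependent field $X^{[m]}$ of (\ref{eq:approx}). By (\ref{eq:burk}), this changes $\chi_\ell$ by at most $C\Delta_4(X-X^{[m]})$ in $L^4$. It therefore changes $|\chi_\ell|^2$ in $L^2$, $v(\omega)$ in $L^1$, and $f(\omega)=\lim\E|\chi_\ell|^2$ by at most a constant times this amount, uniformly in $n$ and $\omega$. So we may assume that $X$ is bounded and finitely dependent.

Then $\E|\chi_\ell|^8\le C$, and each block is independent of all but $O(b)$ others. The averages of $|\chi_\ell|^2$ and $|\chi_\ell|^4$ over $\cL$ thus have variance $O(b/L)$. Finally,
\[
\Var|\chi_\ell|^2=(\E|\chi_\ell|^2)^2+|\E\chi_\ell^2|^2+O(1/b).
\]
Uniformly in $\omega$, we have $\E|\chi_\ell|^2=f(\omega)+o(1)$ and $\E\chi_\ell^2=f(\omega)b^{-1}\sum_{\B_\ell}e^{-2\iota s^\top\omega}+o(1)$. The last sum vanishes unless $2\omega\equiv0$. This completes the step.

\emph{Step 3.} Given the data, $Q_n^*$ is a sum of independent centered exponential variables with weights uniformly $O_P(n^{-1/2})$. Its variance tends in probability to $\sigma_1^2$, by convergence of Riemann sums; the $o(n)$ frequencies with a coordinate equal to $\pi$ are negligible. Lyapunov's theorem and Steps 1--2 give $\sup_x|P_*(H^*_{HFDB,n}\le x)-\Phi(x/\sigma)|\toP0$. Both $H_n^R(\psi)-\beta_n(\psi)$ and $H_n(\psi)+\rho_n(\psi)$ tend to $\mathcal N(0,\sigma^2)$. The result follows from $\sup_x|\Phi(x)-\Phi(x-a)|=2\Phi(|a|/2)-1$. \qed

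\subsubsection*{Proof of Proposition \ref{prop:sharp}}

(a) Here $H_n(1)=n^{-1/2}\sum_{\D_n}\{X_s^2-\gamma(0)\}+o_P(1)$. Tightness of such normalized i.i.d.\ sums forces the summands to have finite variance.

(b) Let $n$ range over $\{2^{jd}:j\ge j_0\}$, with $j_0$ large. Let $\cC$ be a cube with side $\lfloor n^{1/d}/(2d)\rfloor$ and $\nu$ sites, and let $\nu(h)$ be the size of $\cC\cap(\cC+h)$. Then $\nu(h)=0$ off $\Lambda_n$. For $\theta\in\J_n$, let $\psi^{n,\theta}$ be the cosine polynomial with coefficients
\[
\psi_h^{n,\theta}=\lambda_n\frac{n(h)}n\frac{\nu(h)}{\nu}\cos(h^\top\theta),\qquad \lambda_n=\frac1{n^{1/2}\log n}.
\]
Let $\Psi$ consist of all these functions. Since $\|\psi^{n,\theta}\|\le\sqrt2/\log n$ and there are fewer than $n$ of them for each $n$, we have $\log N(\epsilon)=O(1/\epsilon)$. Clearly $\rho_n\equiv0$ and $M(\psi^{n,\theta})=\lambda_n$.

At most $2^dn$ translates of $\cC$ meet $\D_n$, and each site lies in $\nu$ of them. By Cauchy--Schwarz,
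\[
\widehat M_n(\psi^{n,\theta})=\frac{\lambda_n}{n\nu}\sum_u\Big|\sum_{s\in\D_n\cap(u+\cC)}(X_s-\bar X)e^{\iota s^\top\theta}\Big|^2\ge c\lambda_nW_\theta,
\]
where $c=(8d)^{-d}$ and $W_\theta=n^{-1}|\sum_{\D_n}X_se^{\iota s^\top\theta}|^2$. The $W_\theta$ include $(n-2^d)/2$ independent standard exponential variables. Their maximum exceeds $\frac34\log n$ with probability tending to one. Hence $P(\|H_n\|_\Psi>c/2)\to1$.

For the bootstrap, write $T_\ell(\psi)=\sum_h\psi_ht_{\ell,h}$, where $t_{\ell,h}$ collects the terms of lag $h$. Let $\Gamma=L^{-1}\sum_\ell t_\ell t_\ell^\top$, a matrix of order at most $2^db$. By Lemma~\ref{lem:mom}, $\E\Gamma$ has bounded operator norm. The $t_{\ell,h}$ are Gaussian quadratic forms of bounded variance, so they have bounded fourth moments. As disjoint blocks are independent, $\E|\Gamma-\E\Gamma|_2^2\le Cb^3/L\to0$. Together with (\ref{eq:dec})--(\ref{eq:e}), this gives a constant $K$, free of $j_0$, such that with probability tending to one $\widehat\sigma_n(\psi)\le K\|\psi\|$ for all $\psi$. On that event, a union bound gives
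\[
P_*(\|H_n^*\|_\Psi>c/2)\le\sum_{j\ge j_0}2^{jd+1}\exp\{-c^2(jd\log2)^2/(16K^2)\}\le\alpha
\]
for large $j_0$. So $\widehat q_{1-\alpha}\le c/2<\|H_n\|_\Psi$ with probability tending to one. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aistleitner, C. and Dick, J. (2015). Functions of bounded variation, signed measures, and a general Koksma--Hlawka inequality. \emph{Acta Arith.} 167.

Bardet, J.-M., Doukhan, P. and Le\'on, J. R. (2008). Uniform limit theorems for the integrated periodogram of weakly dependent time series and their applications to Whittle's estimate. \emph{J. Time Ser. Anal.} 29.

Bera, S., Nordman, D. J. and Bandyopadhyay, S. (2025). Frequency domain resampling for gridded spatial data. arXiv:2504.19337.

Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.} 18.

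Cairoli, R. (1970). Une in\'egalit\'e pour martingales \`a indices multiples et ses applications. \emph{S\'eminaire de Probabilit\'es} IV.

Dahlhaus, R. (1988). Empirical spectral processes and their applications to time series analysis. \emph{Stochastic Process. Appl.} 30.

Dahlhaus, R. and K\"unsch, H. (1987). Edge effects and efficient parameter estimation for stationary random fields. \emph{Biometrika} 74.

Dahlhaus, R. and Polonik, W. (2009). Empirical spectral processes for locally stationary time series. \emph{Bernoulli} 15.

El Machkouri, M., Voln\'y, D. and Wu, W. B. (2013). A central limit theorem for stationary random fields. \emph{Stochastic Process. Appl.} 123.

Fasen-Hartmann, V. and Mayer, C. (2022). Empirical spectral processes for stationary state space models. arXiv:2202.12589.

Fioravanti, A. and Jentsch, C. (2026). Nonparametric covariance estimation with bias correction for spatial lattice processes. arXiv:2610.11860.

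\emph{Goodness-of-fit tests for heavy-tailed random fields} (2025). Preprint, arXiv:2512.06412.

Guyon, X. (1982). Parameter estimation for a stationary process on a $d$-dimensional lattice. \emph{Biometrika} 69.

H\"aggstr\"om, O. and Steif, J. E. (2000). Propp--Wilson algorithms and finitary codings for high noise Markov random fields. \emph{Combin. Probab. Comput.} 9.

Kallenberg, O. (2002). \emph{Foundations of Modern Probability}, 2nd ed. Springer.

Lifshits, M. A. (1995). \emph{Gaussian Random Functions}. Kluwer.

Liu, W. and Wu, W. B. (2010). Asymptotics of spectral density estimates. \emph{Econometric Theory} 26.

Meyer, M. and Paparoditis, E. (2023). A frequency domain bootstrap for general multivariate stationary processes. \emph{Bernoulli} 29.

Meyer, M., Paparoditis, E. and Kreiss, J.-P. (2020). Extending the validity of frequency domain bootstrap methods to general stationary processes. \emph{Ann. Statist.} 48.

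Mikosch, T. and Norvai\v{s}a, R. (1997). Uniform convergence of the empirical spectral distribution function. \emph{Stochastic Process. Appl.} 70.

Ng, W. L., Yau, C. Y. and Chen, X. (2021). Frequency domain bootstrap methods for random fields. \emph{Electron. J. Stat.} 15.

Rademacher, D., Kreiss, J.-P. and Paparoditis, E. (2026). Frequency domain bootstrap for functional time series. arXiv:2608.25765.

Shao, X. (2010). The dependent wild bootstrap. \emph{J. Amer. Statist. Assoc.} 105.

Shao, X. (2011). A bootstrap-assisted spectral test of white noise under unknown dependence. \emph{J. Econometrics} 162.

Tewes, J., Politis, D. N. and Nordman, D. J. (2019). Convolved subsampling estimation with applications to block bootstrap. \emph{Ann. Statist.} 47.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102.

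Yu, H., Kaiser, M. S. and Nordman, D. J. (2023). A subsampling perspective for extending the validity of state-of-the-art bootstraps in the frequency domain. \emph{Biometrika} 110.

\endgroup

\clearpage
\begin{center}{\LARGE\bfseries Supplementary Material}\end{center}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{lemma}{0}

\section{Proofs of the Lemmas}

We begin with standard projection and approximation arguments (Wu, 2005; Liu and Wu, 2010; El Machkouri et al., 2013). Enumerate $\Z^d$ as a sequence and write $\prec$ for the resulting order. Let $\E_i$ and $\E_{i-}$ denote conditional expectation given $\{\varepsilon_j:j\preceq i\}$ and $\{\varepsilon_j:j\prec i\}$, and put $\cP_i=\E_i-\E_{i-}$. For an integrable function $F$ of the innovations,
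\begin{equation}\label{eq:proj}
\E_iF^{(i)}=\E_{i-}F,\qquad \cP_iF=\E_i(F-F^{(i)}),\qquad F-\E F=\sum_i\cP_iF .
\end{equation}

Let $q\in\{2,4\}$, and let $W_s=g_W(\varepsilon_{s-u}:u\in\Z^d)$ be a centered field in $L^q$ with $\Delta_q(W)\equiv\sum_u\|W_u-W_u^{(0)}\|_q<\infty$. For fixed $v$, the variables $\cP_{t-v}W_t$, ordered by the position of $t-v$, are martingale differences of $L^q$ norm at most $\|W_v-W_v^{(0)}\|_q$. Burkholder's inequality for each $v$, and orthogonality of the projections, give
\begin{equation}\label{eq:burk}
\Big\|\sum_tc_tW_t\Big\|_q\le C\Delta_q(W)|c|_2,\qquad \sum_h|\Cov(W_0,W_h)|\le\Delta_2(W)^2 ,
\end{equation}
with an absolute constant $C$.

Let $W_s^{[m]}$ be $\E(W_s\mid\varepsilon_i:|i-s|\le m)$, clipped to $[-m,m]$ and then centered. Its dependence coefficients are at most those of $W$, and $W_0^{[m]}\to W_0$ in $L^q$. By dominated convergence,
\begin{equation}\label{eq:approx}
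\Delta_q(W^{[m]})\le\Delta_q(W),\qquad \Delta_q(W-W^{[m]})\to0 .
\end{equation}

\subsection{Proof of Lemma \ref{lem:mom}}

Under Assumption~\ref{a1}, the first two claims follow from (\ref{eq:burk}). For the third, we may take $A$ symmetric. Put $F=\sum A_{st}X_sX_t$ and $K_s=\sum_tA_{st}X_t$. Then
\begin{equation}\label{eq:diff}
F-F^{(i)}=\sum_s(X_s-X_s^{(i)})(K_s+K_s^{(i)}).
\end{equation}
By (\ref{eq:proj}), Young's convolution inequality and (\ref{eq:burk}),
\[
\Var F\le\sum_i\Big\{2\sum_s\delta(s-i)\|K_s\|_4\Big\}^2\le4\Delta^2\sum_s\|K_s\|_4^2\le C|A|_2^2 .
\]
Under Assumption~1$'$, let $\kappa_4$ be the sum of the absolute fourth cumulants. Then $\E(\sum c_sX_s)^4\le3|\gamma|_1^2|c|_2^4+\kappa_4|c|_4^4$. The covariance matrix of the products $X_sX_t$, indexed by pairs $(s,t)$, has absolute row sums at most $2|\gamma|_1^2+\kappa_4$. This bounds its operator norm. \qed

\subsection{Proof of Lemma \ref{lem:finite}}

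Drop $p$ from the notation. Under Assumption~1$'$, the covariances of $Y$ are summable by the cumulant formula. Under Assumption~\ref{a1}, H\"older's inequality gives $\Delta_2(Y)<\infty$, so they are summable by (\ref{eq:burk}). In both cases $\E S_\ell^2\to\sigma^2$.

Assumption~\ref{a1} also implies the limit laws in Assumption~1$'$. Indeed, the normalized sums of $Y^{[m]}$ over $\D_n$ or a block have convergent variances, and their cumulants of each order above two tend to zero. Sums over distant blocks are independent. By (\ref{eq:burk})--(\ref{eq:approx}), the limits pass to $Y$. It remains to deduce the block statements from these limit laws.

Write $L^{-1}\sum_\ell S_\ell=\sum_sc_sY_s$. Then $0\le c_s\le b^{1/2}/L$ and $\sum c_s=b^{1/2}$, so the variance is at most $C|c|_2^2\le Cb/L\to0$.

Next fix $K>0$, and choose $R_n\to\infty$ with $R_n^db/L\to0$. The pairs in $\cL^2$ with $\max_k|\ell_k-\ell_k'|/b_k\le R_n$ form a vanishing fraction of all pairs. Over the other pairs, $\Cov(S_\ell^2\wedge K,S_{\ell'}^2\wedge K)\to0$ uniformly, as one sees by applying the joint limit to a maximizing sequence. So $L^{-1}\sum_\ell(S_\ell^2\wedge K)\to\E(\zeta^2\wedge K)$ in $L^2$, where $\zeta\sim\mathcal N(0,\sigma^2)$. Also
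\[
\max_\ell\E(S_\ell^2-K)_+\to\sigma^2-\E(\zeta^2\wedge K),
\]
which is small for large $K$. This proves the second block statement. The third follows from $\max_\ell S_\ell^2\le K+\sum_\ell(S_\ell^2-K)_+$. \qed

\subsection{Proof of Lemma \ref{lem:max}}

The quadratic form is a martingale whose square function is controlled by $\ell^4$ norms of linear forms. Each of these two layers costs a factor $\{\log(2N)\}^{1/2}$. Four moments suffice because the random normalizing factors are common to all $N$ forms. We use two auxiliary lemmas.

\begin{lemma}\label{lem:int}
Let $1\le q<q'$ and $N\ge1$. Let $\zeta,W\ge0$ satisfy $P(\zeta>K\sqrt p\,y,\ W\le y)\le2Ne^{-p}$ for all $p\ge2$ and $y>0$. Then $\|\zeta\|_q\le C_{q,q'}K\{\log(2N)\}^{1/2}\|W\|_{q'}$.
\end{lemma}

\begin{proof}
By scaling, it suffices to treat $\|W\|_{q'}\le1$. For $j\ge0$ put $p_j=\log(2N)+2+jq'$ and $x_j=K\sqrt{p_j}\,2^j$. The hypothesis with $y=2^j$ and Markov's inequality give $P(\zeta>x_j)\le2\cdot2^{-jq'}$. Now use $\E\zeta^q\le x_0^q+\sum_jx_{j+1}^qP(\zeta>x_j)$.
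\end{proof}

\begin{lemma}\label{lem:inner}
Let $D_1,\dots,D_J$ be martingale differences in $L^4$. Let $c^1,\dots,c^N$ be finite nonrandom matrices whose rows and columns all have Euclidean norm at most one. Then, for an absolute constant $C$,
\[
\Big\|\max_{k\le N}\Big\{\sum_s\Big(\sum_jc^k_{sj}D_j\Big)^4\Big\}^{1/4}\Big\|_3\le C\{\log(2N)\}^{1/2}\Big(\sum_j\E D_j^4\Big)^{1/4}.
\]
\end{lemma}

\begin{proof}
We use a special function argument, in the tradition of Burkholder and Davis. By Skorokhod embedding for martingales (Kallenberg, 2002, Theorem~14.16), we may assume that $D_j=B(t_j)-B(t_{j-1})$. Here $B$ is a Brownian motion, $0=t_0\le\dots\le t_J$ are stopping times, and $\tau_j=t_j-t_{j-1}$ satisfies $\E\tau_j^2\le C\E D_j^4$. Put $W=(\sum_j\tau_j^2)^{1/4}$.

Fix one matrix $c$. Let $c_s(r)=\sum_jc_{sj}\ind(t_{j-1}<r\le t_j)$, and define
\[
M_s(r)=\int_0^rc_s\,dB,\qquad V_s(r)=\int_0^rc_s(x)^2\,dx .
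\]
The row and column bounds give
\begin{equation}\label{eq:schur}
\sum_sV_s(t_J)^2=\sum_s\Big(\sum_jc_{sj}^2\tau_j\Big)^2\le\sum_{s,j}c_{sj}^2\tau_j^2\le W^4 .
\end{equation}
Fix $p\ge2$ and $y>0$, and set $a=4p$. Let $\vartheta=t_J\wedge\inf\{r:\sum_sV_s(r)^2>y^4\}$. On $[0,\vartheta]$, consider
\[
U=\sum_s(M_s^2-aV_s)^2+a^2\Big(y^4-\sum_sV_s^2\Big)=a^2y^4+\sum_s(M_s^4-2aM_s^2V_s).
\]
There $U\ge\sum_s(M_s^2-aV_s)^2\ge0$. It\^o's formula gives
\[
dU=4\sum_sM_sc_s(M_s^2-aV_s)\,dB+\sum_s\{(6-2a)M_s^2-2aV_s\}c_s^2\,dr .
\]
With $\Theta=\sum_sM_s^2c_s^2$, Cauchy--Schwarz yields $d\langle U\rangle\le16U\Theta\,dr$. The drift of $U^p$ is therefore at most
\[
pU^{p-1}\Theta\{6-2a+8(p-1)\}=-2pU^{p-1}\Theta\le0 .
\]
So $U^p$, stopped at $\vartheta$, is a nonnegative local supermartingale. Hence $\E U(\vartheta)^p\le(a^2y^4)^p$ and $P\{U(\vartheta)>ea^2y^4\}\le e^{-p}$.

If $W\le y$, then $\vartheta=t_J$ by (\ref{eq:schur}). If also $U(\vartheta)\le ea^2y^4$, the triangle inequality in $\ell^2$ gives
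\[
\Big\{\sum_sM_s(t_J)^4\Big\}^{1/2}\le U(\vartheta)^{1/2}+ay^2\le11py^2 .
\]
Now $M_s(t_J)=\sum_jc_{sj}D_j$, and $W$ does not depend on $c$. A union bound over the $N$ matrices verifies the hypothesis of Lemma~\ref{lem:int} with $K=\sqrt{11}$. Take $q=3$ and $q'=4$.
\end{proof}

We now prove Lemma~\ref{lem:max}. All constants in this proof are absolute. Normalize $|w|_4=1$ and put $\tilde X_s=w_sX_s$. For one of the arrays $A$, let $F=\sum A_{st}\tilde X_s\tilde X_t$ and $K_s=\sum_tA_{st}\tilde X_t$, with $s,t$ in the support of $w$.

Define the random seminorms $[\zeta]_{i,q}=(|\zeta|^q+\E_{i-}|\zeta|^q)^{1/q}$. They obey Minkowski's inequality, and $[\zeta\zeta']_{i,2}\le[\zeta]_{i,4}[\zeta']_{i,4}$. The sum of the quadratic variation and the predictable variation of the martingale $\sum_i\cP_iF$ is
\[
V(A)=\sum_i[\cP_iF]_{i,2}^2 .
\]

\emph{Step 1: one increment.} Put $x_{i,s}=\{\E_i(\tilde X_s-\tilde X_s^{(i)})^2\}^{1/2}$. By (\ref{eq:proj}), the identity (\ref{eq:diff}) for $\tilde X$, and conditional Cauchy--Schwarz,
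\begin{equation}\label{eq:inc}
|\cP_iF|\le\sum_sx_{i,s}\{(\E_iK_s^2)^{1/2}+(\E_{i-}K_s^2)^{1/2}\}.
\end{equation}
By Jensen's inequality, $r_{i,s}=[x_{i,s}]_{i,4}$ satisfies $\E r_{i,s}^4\le2w_s^4\delta(s-i)^4$.

Let $D_{t,v}=\cP_{t-v}\tilde X_t$. Then $\tilde X_t=\sum_vD_{t,v}$ and $\|D_{t,v}\|_4\le w_t\delta(v)$. Define
\[
K_{i,s,v}=\sum_{t:\,t-v\prec i}A_{st}D_{t,v},
\]
which depends only on innovations preceding $i$. For fixed $v$, the remaining $D_{t,v}$, those with $t-v\succeq i$, are conditionally orthogonal under both $\E_i$ and $\E_{i-}$. So for $\E'\in\{\E_i,\E_{i-}\}$,
\begin{equation}\label{eq:K}
(\E'K_s^2)^{1/2}\le\sum_v\Big\{|K_{i,s,v}|+\Big(\sum_tA_{st}^2\,\E'D_{t,v}^2\Big)^{1/2}\Big\}.
\end{equation}
To remove the dependence on $i$ in the last term, define $m_{t,v}\ge0$ by
\[
m_{t,v}^4=\sup_i(\E_{i-}D_{t,v}^2)^2+\sum_i\E_{i-}(\cP_iD_{t,v}^2)^2 .
\]
The supremum also dominates every $(\E_iD_{t,v}^2)^2$. Doob's $L^2$ inequality and orthogonality give $\E m_{t,v}^4\le5w_t^4\delta(v)^4$. Since
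\[
\E_{i-}(\E_iD_{t,v}^2)^2=(\E_{i-}D_{t,v}^2)^2+\E_{i-}(\cP_iD_{t,v}^2)^2,
\]
we have $[\E'D_{t,v}^2]_{i,2}\le\sqrt2\,m_{t,v}^2$ for both choices of $\E'$. Apply the seminorms to (\ref{eq:inc})--(\ref{eq:K}), using $[\zeta^{1/2}]_{i,4}=[\zeta]_{i,2}^{1/2}$. This gives
\[
[\cP_iF]_{i,2}\le C\sum_{s,v}r_{i,s}\Big\{|K_{i,s,v}|+\Big(\sum_tA_{st}^2m_{t,v}^2\Big)^{1/2}\Big\}.
\]

\emph{Step 2: the square function.} Substitute $s=i+u$, and apply Minkowski's inequality in $\ell^2$ over $i$, followed by H\"older's inequality. As in (\ref{eq:schur}), $\sum_s(\sum_tA_{st}^2m_{t,v}^2)^2\le\sum_tm_{t,v}^4$. We obtain
\[
V(A)^{1/2}\le C\sum_{u,v}\Big(\sum_sr_{s-u,s}^4\Big)^{1/4}\Big\{\Big(\sum_sK_{s-u,s,v}^4\Big)^{1/4}+\Big(\sum_tm_{t,v}^4\Big)^{1/4}\Big\}.
\]
The factor involving $r$ has $L^4$ norm at most $C\delta(u)$, and the term involving $m$ has $L^4$ norm at most $C\delta(v)$. Neither depends on $A$.

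For the term involving $K$, fix $u,v$. Apply Lemma~\ref{lem:inner} to the martingale differences $D_{t,v}$, ordered by the position of $t-v$, with $c^k_{st}=A^k_{st}\ind(t-v\prec s-u)$. The maximum of this term over $A^1,\dots,A^N$ has $L^3$ norm at most $C\{\log(2N)\}^{1/2}\delta(v)$. By H\"older's inequality and summation over $u,v$,
\begin{equation}\label{eq:V}
\Big\|\max_kV(A^k)^{1/2}\Big\|_{3/2}\le C\Delta^2\{\log(2N)\}^{1/2}.
\end{equation}

\emph{Step 3: the martingale.} Bercu and Touati (2008, Theorem~2.1) show that a square integrable martingale started at zero satisfies
\[
P(|M_j|\ge x,\ [M]_j+\langle M\rangle_j\le y^2)\le2\exp\{-x^2/(2y^2)\},\qquad x,y>0 .
\]
Apply this to the partial sums of $\sum_i\cP_iF$ and pass to the limit by Fatou's lemma. For the forms $F_1,\dots,F_N$, a union bound then gives
\[
P\Big(\max_k|F_k-\E F_k|>\sqrt{2p}\,y,\ \max_kV(A^k)^{1/2}\le y\Big)\le2Ne^{-p}.
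\]
Lemma~\ref{lem:int} with $q=1$ and $q'=3/2$, together with (\ref{eq:V}), completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:tail}}

Let $r_m=\sup_{\Psi_0}\|\psi^{>m}\|$. It tends to zero by total boundedness. By linearity and continuity, a supremum over $\Psi$ is at most the same supremum over $\Psi_0$. From (\ref{eq:dec}),
\begin{equation}\label{eq:bootdec}
H_n^*(\psi)=L^{-1/2}\sum_\ell\xi_\ell T_\ell(\psi)-\Big(L^{-1/2}\sum_\ell\xi_\ell\Big)\bar T(\psi)+\sum_h\psi_he_h^*,
\end{equation}
where $e^*_h=L^{-1/2}\sum_\ell\xi_\ell(e_{\ell,h}-\bar e_h)$. By (\ref{eq:e}), $\E\sum_h\{e_h^2+(e_h^*)^2\}\le C$. So by Cauchy--Schwarz the terms in $e_h$ and $e_h^*$ contribute at most $Cr_m$. If $\Psi$ is finite, the $L^2$ bounds on $H_n^0$ and $T_\ell$ finish the proof. Suppose now that Assumptions \ref{a1}--\ref{a2} hold.

\emph{Chaining.} Let $c(s,t)$ be a nonrandom symmetric kernel with $|c(s,t)|\le w_sw_t$, where $w$ is finitely supported. Put
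\[
F(\psi)=\sum_{s,t}\psi_{s-t}\,c(s,t)\{X_sX_t-\gamma(s-t)\}.
\]
By Lemma~\ref{lem:max} with $A_{st}=\psi_{s-t}c(s,t)/(\epsilon w_sw_t)$, the maximum of $|F|$ over $N$ functions of norm at most $\epsilon$ has mean at most $C\epsilon|w|_4^2\log(2N)$.

The map $\psi\mapsto\psi^\cH$ is a contraction. For $j\ge1$, approximate $\psi^\cH$ within $\epsilon_j=2^{-j}r_m$ from a net of size $N(\epsilon_j)$, and start the chain at zero. The $j$th links have norm at most $3\epsilon_j$, and there are at most $N(\epsilon_j)^2$ of them. Summing over $j$ gives
\begin{equation}\label{eq:chain}
\E\sup_{\psi\in\Psi_0}|F(\psi^\cH)|\le C|w|_4^2\int_0^{r_m}\log\{2N(\epsilon)\}\,d\epsilon .
\end{equation}
For $H_n^0$, take $w_s=\sqrt2\,n^{-1/4}$ on $\D_n$, so that $|w|_4^2=2$. For $T_\ell$, take $w_s=b^{-1/4}$ on $\B_\ell$, so that $|w|_4^2=1$. The bound for $T_\ell$ passes to the average $\bar T$. It also passes to the second term of (\ref{eq:bootdec}), since $L^{-1/2}\sum\xi_\ell$ is independent of the data and has variance one.

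\emph{The multiplier term.} Set $\xi_\ell=0$ off $\cL$. Given the multipliers, the first term of (\ref{eq:bootdec}) has the form $F$, with
\[
c(s,t)=(Lb)^{-1/2}\sum_{\ell\in(s-\B)\cap(t-\B)}\xi_\ell .
\]
Define $w_s\ge0$ by $w_s^2=(Lb)^{-1/2}\max_R|\sum_{\ell\in R}\xi_\ell|$, where $R$ ranges over boxes contained in $s-\B$. The intersection above is a box in both $s-\B$ and $t-\B$. Hence $|c(s,t)|\le\min(w_s^2,w_t^2)\le w_sw_t$.

Each box sum is a signed sum of at most $2^d$ partial sums anchored at the lowest corner of $s-\B$. Let $L_s$ be the number of $\ell\in\cL$ with $s\in\B_\ell$. Doob's inequality applied in each coordinate (Cairoli, 1970) bounds the second moment of the largest anchored sum by $4^dL_s$. Since $\sum_sL_s=Lb$,
\[
\E|w|_4^4\le16^d(Lb)^{-1}\sum_sL_s=16^d .
\]
Apply (\ref{eq:chain}) conditionally on the multipliers and take expectations. The lemma follows, with $\eta_m=Cr_m+C\int_0^{r_m}\log\{2N(\epsilon)\}\,d\epsilon$. \qed

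\end{document}
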